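# Black-box complexity: Almost linear memory is necessary and sufficient for Partition and Max-Cut with arbitrary weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** NP-hard problems can have polynomial black-box complexity, and restricting the memory was proposed as a remedy. We prove that the remedy works for Partition with $n$ items and Max-Cut with $n$ vertices, both with integer weights of unbounded size. Every randomized algorithm that stores only $k$ search points, together with their exact function values, needs $2^{\Omega(\sqrt{n/(k\log n)})-O(1)}$ queries in expectation. The bound is unconditional, and it is superpolynomial for $k=o(n/\log^3 n)$. In contrast, polynomially many queries suffice with memory size $n$ for Partition and $O(n\log n)$ for Max-Cut. The hard instances have very large weights, obtained from Ramsey theory. For Max-Cut we show that proving the same lower bound for weights of polynomial length, or by Yao's minimax principle, would imply $\mathrm{NP}\not\subseteq\mathrm{L/poly}$.

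*Keywords:* Black-box complexity, Memory restriction, Randomized algorithms, Ramsey theory

## 1. Introduction

Black-box complexity counts the function evaluations needed to optimize an unknown member of a known class of functions. Droste, Jansen, and Wegener [12] pointed out a weakness of this measure. An algorithm that remembers all answers can reconstruct an instance of an NP-hard problem from polynomially many queries and then solve it offline. Since search heuristics keep only a small population, they proposed to bound the number of stored search points. This article asks whether such a bound makes hard problems hard again, and at which population size this happens.

For natural problems, restrictions have often had little effect. OneMax is asymptotically as easy with one stored point as with unrestricted memory [10]. Partition stays polynomial for unbiased algorithms [9]. Every linear objective on a set of 0/1 vectors, including weighted Max-Cut, can be optimized with polynomially many comparisons [7].

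For classes built for the purpose, memory can matter enormously. Storch [20] proved exponential gaps between memory sizes zero, one, and two; see also the survey [11]. Large lower bounds are also known when memory is counted in bits. Examples are parity learning [18], with an application to genetic algorithms in [4], and convex feasibility [2, 23]. Those arguments do not directly apply here, because one stored function value may hold arbitrarily many bits.

We determine, up to polylogarithmic factors, the memory size at which Partition and weighted Max-Cut become polynomial. The algorithms may do arbitrary computations with the exact values they store. Section 1.1 states the result, Section 1.2 describes the methods, and Section 1.3 translates algorithms into decision graphs. Section 2 proves a Ramsey theorem that limits the use of exact values. Section 3 proves the lower bound and Section 4 the upper bounds. Section 5 explains why small weights and Yao's principle are out of reach.

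### 1.1. Black-box optimization and memory

The search space is $S=\{-1,1\}^n$, and functions are maximized. We write $[p]=\{1,\dots,p\}$ and $\mathbf 1=(1,\dots,1)$. Logarithms have base two, and $0\in\mathbb N$. We use the model of [20].

> **Algorithm 1** (memory size $k$). Start with the empty multiset $\mathcal P_0$. In step $t\ge1$, draw $x_t\in S$ from a distribution that depends only on $t$ and $\mathcal P_{t-1}$, and query $f(x_t)$. Then select, possibly at random, at most $k$ elements of $\mathcal P_{t-1}\cup\{(x_t,f(x_t))\}$ as the population $\mathcal P_t$.

The selection depends only on $t$, $\mathcal P_{t-1}$, and the new pair. Random choices are fresh in each step, so no random seed is stored outside the population. For a class $F$, let $T_k(F)$ be the infimum, over these algorithms, of the worst-case expected number of steps until an optimum is queried.

The class $\mathrm{Partition}_n$ consists of the functions
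$$f_w(x)=\tfrac12\bigl(\langle w,\mathbf 1\rangle-|\langle w,x\rangle|\bigr),\qquad w\in\mathbb N^n,$$
which give the weight of the lighter part. The class $\mathrm{MaxCut}_n$ consists of the functions
$$f_c(x)=\sum_{i<j,\ x_i\ne x_j}c_{ij},\qquad c_{ij}\in\mathbb N.$$

**Theorem 1.** *Let $n$ be sufficiently large.*

*(a) For every $k\ge1$ and $F\in\{\mathrm{Partition}_n,\mathrm{MaxCut}_n\}$,*
$$\log T_k(F)\ \ge\ \frac1{108}\sqrt{\frac{n}{k\log n}}-5 .$$
*The bound already holds for a finite subclass that depends on $n$ and $k$.*

*(b) We have $T_n(\mathrm{Partition}_n)\le n+1$, and $T_k(\mathrm{MaxCut}_n)=O(n^5\log^2n)$ for some $k=O(n\log n)$. The algorithms are deterministic and ignore the step counter.*

### 1.2. Methods for proofs of lower bounds

The usual method is Yao's minimax principle [21], which requires one distribution that is hard for all deterministic algorithms. We instead choose the distribution after seeing the algorithm. The tool is Gallai's theorem, stated here in its finite form and with denominators cleared.

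**Theorem 2** (Gallai, see [14]). *Let $M\subset\mathbb Q^p$ be finite and $C\ge1$. There is a finite set of pairs $(z,d)$, with $z\in\mathbb Z^p$, $d$ a positive integer, and $dM\subset\mathbb Z^p$, such that every $C$-coloring of $\mathbb Z^p$ is constant on $z+dM$ for one of these pairs.*

Ramsey arguments are a classical way to simplify algorithms on large domains [22], and Gallai's theorem has been used in multiparty communication [6]. Our analysis of short time intervals, with a union bound over their initial states, goes back to Borodin and Cook [3]. The idea that small memory cannot supply many vectors orthogonal to a random matrix is due to Marsden et al. [16]. Blanchard [2] nested such constraints so that their costs multiply. We build a nested structure of this kind into the magnitudes of ordinary item weights.

### 1.3. Decision graphs

A *$(K,s)$-graph* has levels $t=1,2,\dots$, each a copy of a set $Z$ of at most $2^s$ states, and a start state on level 1. Each state names at most $K$ search points, its *probes*. In state $\zeta$ on level $t$, the values of $f$ at the probes are read. The state on level $t+1$ is then drawn from a distribution that depends arbitrarily on $t$, $\zeta$, and these values. The graph is *stationary* if there is no dependence on $t$.

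**Lemma 3.** *(a) Every algorithm with memory size $k$ is simulated by a $(k+1,(k+1)n+1)$-graph that probes $x_t$ on level $2t$.*

*(b) Let $K$ be constant, $s$ polynomial in $n$, and $n$ large. Every deterministic stationary $(K,s)$-graph is simulated by a deterministic algorithm without step counter. It has memory size $O(1+s/n)$ and makes $O(1+s/n)$ queries per level.*

**Proof.** (a) A state lists the points of the population, followed on even levels by the new point. These points are its probes.

(b) As in [10], we store data in search points. Pad all probe lists to length $K$. Encode a state on level $t$ by $h=\lceil2s/n\rceil$ search points, called words. Each word consists of the tag $t\bmod3$, an index in $[h]$, and $\lceil n/2\rceil$ bits of the state. Every word is stored $K+1$ times, which takes $H=(K+1)h$ places. The first $H$ queries write the start state.

To simulate a level, query and keep the $K$ probes, and then the $H$ copies of the words of the next state. After the last query, discard everything except these copies.

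The population size tells the position within this cycle. Every point of multiplicity greater than $K$ is a word. The words present carry at most two consecutive tags, so the old words can be recognized. Hence the population determines the old state, the probe values queried so far, and the next action. ∎

## 2. Exact values vs. pivots

Let $V$ be a matrix with columns $v_1,\dots,v_N$. An index $i$ is a *pivot* of $V$ if $v_i$ is not in the rational span of $v_1,\dots,v_{i-1}$. Let $V^\circ$ arise from $V$ by replacing every non-pivot column by zero.

In Section 3 the values seen in one state are determined by a vector $VW=\sum_iW_iv_i$ with $W_1\gg\dots\gg W_N$. If the $W_i$ were known powers of a large base, an algorithm could read every $v_i$ from the digits. The next theorem provides scales for which a given decision rule ignores all non-pivot columns.

The theorem is a relative of those of Deuber [8] and of Graham, Leeb, and Rothschild [13]. The induction resembles Spencer's proof [19] of the latter.

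**Theorem 4.** *Let $\mathcal V$ be a finite set of integer $p\times N$ matrices, and let $C,\rho\ge1$. There is a finite set $\mathcal W$ of vectors $W$ of positive integers, with $W_i\ge\rho W_{i+1}$ for all $i<N$, that has the following property. For every coloring $\chi:\mathbb Z^p\to[C]$, some $W\in\mathcal W$ satisfies*
$$\chi(VW)=\chi(V^\circ W)\qquad\text{for all }V\in\mathcal V.$$

**Proof.** We first prove a matrix version by induction on $N$.

*Claim.* There is a finite set $\mathcal G$ of upper triangular integer $N\times N$ matrices with positive diagonal such that, for every $\chi:\mathbb Z^{p\times N}\to[C]$, some $G\in\mathcal G$ satisfies $\chi(VG)=\chi(V^\circ G)$ for all $V\in\mathcal V$.

For $N=1$ we have $V^\circ=V$, and $\mathcal G=\{(1)\}$ works. For $N>1$, split off the last column and write $V=(V'\mid v)$ and $V^\circ=(V'^\circ\mid v^\circ)$. Let $\mathcal G'$ be given by the induction hypothesis for the matrices $V'$ and $C^{|\mathcal V|}$ colors.

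Suppose that $N$ is not a pivot of $V$, and let $G'\in\mathcal G'$. Since $G'$ is invertible, we can choose $\mu\in\mathbb Q^{N-1}$ with $V'G'\mu=v$. Let $M$ consist of $0$ and these finitely many vectors $\mu$. Apply Theorem 2 to $M$ with $C^{|\mathcal V||\mathcal G'|}$ colors. Let $\mathcal G$ consist of the matrices
$$G=\begin{pmatrix}G'&G'z\\0&d\end{pmatrix},$$
where $G'\in\mathcal G'$ and $(z,d)$ is one of the resulting pairs. Then $VG=(V'G'\mid V'G'z+dv)$.

Now let $\chi$ be given. Color $z\in\mathbb Z^{N-1}$ by the tuple
$$\psi(z)=\bigl(\chi(V'G'\mid V'G'z)\bigr)_{V\in\mathcal V,\ G'\in\mathcal G'},$$
and choose a pair $(z,d)$ such that $\psi$ is constant on $z+dM$. For all $V$ and all $G'$ we obtain
$$\chi(V'G'\mid V'G'z+dv)=\chi(V'G'\mid V'G'z+dv^\circ).\tag{1}$$
Indeed, if $N$ is a pivot, then $v^\circ=v$. Otherwise $v^\circ=0$, and (1) is one component of $\psi(z+d\mu)=\psi(z)$.

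With $z$ and $d$ fixed, color $Y\in\mathbb Z^{p\times(N-1)}$ by
$$\chi'(Y)=\bigl(\chi(Y\mid Yz+dv^\circ)\bigr)_{V\in\mathcal V}.$$
Some $G'\in\mathcal G'$ satisfies $\chi'(V'G')=\chi'(V'^\circ G')$ for all $V$. For this $G'$, the right side of (1) equals
$$\chi(V'^\circ G'\mid V'^\circ G'z+dv^\circ)=\chi(V^\circ G).$$
This proves the claim.

Put $\beta=(B^{N-1},\dots,B,1)^\top$. The $i$-th entry of $G\beta$ is a polynomial in $B$ of degree $N-i$ with positive leading coefficient. Hence, for a large integer $B$, all vectors in $\mathcal W=\{G\beta:G\in\mathcal G\}$ satisfy the required inequalities. Given a coloring $\chi$ of $\mathbb Z^p$, apply the claim to the coloring $Y\mapsto\chi(Y\beta)$. ∎

## 3. Black-box algorithms with small memory

A *load class* is a class $\{f_w:w\in\mathbb N^n\}$ with two properties:

- There is a function $\Phi$ with $f_w(x)=\Phi(\langle w,x\rangle,\langle w,\mathbf 1\rangle)$ for all $w$ and $x$.
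- If some $x\in S$ satisfies $\langle w,x\rangle=0$, then every optimum of $f_w$ does.

Partition is a load class. Max-Cut contains one, because the weights $c_{ij}=w_iw_j$ of Karp's reduction [15] give the cut value $(\langle w,\mathbf 1\rangle^2-\langle w,x\rangle^2)/4$. Knapsack also contains one: take profits equal to weights, capacity $\langle w,\mathbf 1\rangle/2$, and value zero for overweight selections.

**Theorem 5.** *Let $n$ be sufficiently large and $F$ a load class. For integers $K\ge1$ and $s\ge n$ put*
$$r=\max\Bigl\{K+1,\ \bigl\lceil\sqrt{s/\log n}\,\bigr\rceil\Bigr\},\qquad \ell=\Bigl\lfloor\frac{n}{36\,r\log n}\Bigr\rfloor,$$
*and suppose that $\ell\ge2$. There is a finite $F'\subset F$ with the following property. For every $(K,s)$-graph there is an $f\in F'$ on which, with probability at least $1/2$, no optimum is probed on the first $T=2^{\ell-2}$ levels.*

The proof takes three subsections. Put $m=6r$ and $N=\ell m$. Since $r^2\log n\ge s\ge n$, we have
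$$\ell\le r,\qquad K,T\le2^r,\qquad 2^s\le n^{r^2},\qquad N\le\frac n{6\log n}.\tag{2}$$
Moreover, $\sqrt{n/\log n}\le r\le n/(72\log n)$. All $o(1)$ terms below are therefore uniform in $K$ and $s$.

### 3.1. The instances

Choose $\sigma\in\{-1,1\}^{n-2}$ and $\alpha_1,\dots,\alpha_N\in[n]^{n-2}$ uniformly and independently. Define
$$a_i=\bigl(\alpha_i,\ n^2,\ n^2+\langle\alpha_i,\sigma\rangle\bigr),\qquad x^*=(\sigma,1,-1).$$
The entries of $a_i$ are positive and sum to at most $4n^2$, and $\langle a_i,x^*\rangle=0$.

Given $\sigma$, the vectors $a_i$ are independent, and
$$\Pr[a_i\perp U]\le n^{-(\dim U-2)}\quad\text{for every subspace }U\subseteq\mathbb Q^n,\tag{3}$$
$$\Pr[a_i\perp x]\le1/n\quad\text{for every }x\in S\setminus\{\pm x^*\}.\tag{4}$$
To see this, write $u=(u',u_{n-1},u_n)$, so that
$$\langle a_i,u\rangle=\langle\alpha_i,u'+u_n\sigma\rangle+n^2(u_{n-1}+u_n).$$
The map $u\mapsto u'+u_n\sigma$ has a kernel of dimension two. Thus $a_i\perp U$ imposes on $\alpha_i$ a system of affine equations of rank at least $\dim U-2$. Fixing the free coordinates determines the others, which gives (3). The same argument gives (4) if $x'+x_n\sigma\ne0$. Otherwise $x\ne\pm x^*$ forces $x_{n-1}=x_n$, and then $\langle a_i,x\rangle=\pm2n^2\neq0$.

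Let $A$ be the matrix with columns $a_1,\dots,a_N$. The weights of our instance are
$$w=AW=\sum_iW_ia_i,$$
where the $W_i$ are positive integers with $W_i\ge5n^2W_{i+1}$, chosen below.

Since $\langle w,x^*\rangle=0$, every optimum $x$ satisfies $\sum_iW_i\langle a_i,x\rangle=0$. The numbers $\langle a_i,x\rangle$ are integers of absolute value at most $4n^2$, so a first nonzero term would outweigh all later terms. Hence *every optimum is orthogonal to all $a_i$.*

### 3.2. The choice of scales

Fix a $(K,s)$-graph. Round its transition probabilities to multiples of $1/Q$, where $Q=4T2^s$. On every instance, this changes the distribution of the first $T$ states by at most $1/4$ in total variation. The randomness on level $t$ can now be taken to be an independent uniform number $\omega_t\in[Q]$.

For a state $\zeta$, let $X_\zeta$ be the $(K+1)\times n$ matrix whose rows are the probes of $\zeta$, filled up with copies of $\mathbf 1$. Since $F$ is a load class, $X_\zeta w$ determines all values read in $\zeta$. The next state therefore has the form $\delta(t,\zeta,\omega_t,X_\zeta w)$. Extend $\delta$ arbitrarily to all last arguments in $\mathbb Z^{K+1}$.

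Color $y\in\mathbb Z^{K+1}$ by the entire map
$$\delta(\cdot,\cdot,\cdot,y):[T]\times Z\times[Q]\to Z.$$
The number of colors is bounded in terms of $s$ and $T$. Apply Theorem 4 with $\rho=5n^2$ to the set of all integer $(K+1)\times N$ matrices with entries in $[-4n^2,4n^2]$, and fix the resulting $W$. Note that $W$ does not depend on $\sigma$, the $\alpha_i$, or the $\omega_t$. The finite set $\mathcal W$ does not depend on the graph, and we let $F'$ consist of all possible functions $f_{AW}$ with $W\in\mathcal W$.

Now fix $\omega_1,\dots,\omega_T$ arbitrarily, and let $\zeta_1,\dots,\zeta_T$ be the run on the weights $AW$. We will show that it probes an optimum with probability $o(1)$ over $\sigma$ and the $\alpha_i$. Averaging over the $\omega_t$ then yields an instance on which the rounded graph succeeds with probability at most $1/4$. The original graph succeeds on it with probability at most $1/2$, as required.

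Call the pivots of $X_\zeta A$ the *pivots of $\zeta$*. For $J\subseteq[N]$, let $A_J$ be $A$ with the columns in $J$ replaced by zero.

Suppose that $J$ contains no pivot of $\zeta$. Zeroing non-pivot columns does not change the span of any initial segment of columns, so $(X_\zeta A_J)^\circ=(X_\zeta A)^\circ$. By the choice of $W$, the vectors $X_\zeta A_JW$ and $X_\zeta AW$ have the same color and hence cause the same transition. Induction over the levels gives the following.

> **Replay property.** If $J$ contains no pivot of any of $\zeta_t,\dots,\zeta_{t'}$, then the run on the weights $A_JW$, started in $\zeta_t$ on level $t$, also visits $\zeta_t,\dots,\zeta_{t'}$.

### 3.3. Each block of scales doubles the time

The *depth* of $u\in\mathbb Q^n$ is the least $i$ with $\langle a_i,u\rangle\ne0$, or $\infty$ if there is none. Vectors of distinct finite depths are linearly independent.

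Let $U_\zeta$ be the row space of $X_\zeta$. A column lies outside the span of the earlier columns exactly if some linear form vanishes on them but not on it. Therefore $i$ is a pivot of $\zeta$ exactly if $U_\zeta$ contains a vector of depth $i$.

Split $[N]$ into the blocks $B_j=\{(j-1)m+1,\dots,jm\}$ for $j\in[\ell]$. For an interval $I\subseteq[T]$ and $0\le j\le\ell$, define
$$d_j(I)=\dim\operatorname{span}\{u:\ u\in U_{\zeta_t}\text{ for some }t\in I,\ \operatorname{depth}(u)>jm\}.$$
The preceding remarks show:
$$\text{at most }d_{j-1}(I)\text{ indices in }B_j\text{ are pivots of states visited during }I.\tag{5}$$

**Lemma 6.** *With probability $1-o(1)$, for all $j\in[\ell]$ and all intervals $I\subseteq[T]$,*
$$d_j(I)\ge r\quad\Longrightarrow\quad d_{j-1}(I)>3r.$$

**Proof.** Condition on $\sigma$. Fix $j$, $I$, a state $\zeta$, and a set $J\subset B_j$ of size $3r$. Run the graph through the levels of $I$ on the weights $A_JW$, starting in $\zeta$. Let $\widetilde U$ be the span of those vectors that lie in the row space of a visited state and are orthogonal to all $a_i$ with $i\in[jm]\setminus J$.

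The space $\widetilde U$ depends only on the $a_i$ with $i\notin J$. By (3) and $r\ge6$, the event
$$\dim\widetilde U\ge r\quad\text{and}\quad a_i\perp\widetilde U\ \text{ for all }i\in J\tag{6}$$
has probability at most $n^{-3r(r-2)}\le n^{-2r^2}$. By (2), there are at most $\ell\,T^2\,2^s\,2^m\le2^{9r}n^{r^2}$ choices of $(j,I,\zeta,J)$. So with probability $1-o(1)$, none of the events (6) occurs.

Now suppose that $d_j(I)\ge r$ and $d_{j-1}(I)\le3r$. By (5), some $J\subset B_j$ of size $3r$ contains no pivot of a state visited during $I$. Let $\zeta$ be the first of these states. By the replay property, the run that defines $\widetilde U$ agrees with the actual run on $I$.

Each generator of $\widetilde U$ has depth in $J$ or depth greater than $jm$. The first case is impossible, since $J$ contains no pivot. Thus $\widetilde U$ is exactly the space that defines $d_j(I)$, and (6) occurs. ∎

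**Lemma 7.** *If the conclusion of Lemma 6 holds, then $d_j(I)\ge r$ implies $|I|\ge2^j$.*

**Proof.** This is clear for $j=0$. For $j\ge1$ we have $d_{j-1}(I)>3r$. Let $I'$ be the shortest initial part of $I$ with $d_{j-1}(I')\ge r$. One level adds at most $K+1\le r$ dimensions, so $d_{j-1}(I')<2r$. It follows that $d_{j-1}(I\setminus I')>r$. By induction, both parts have length at least $2^{j-1}$. ∎

**Proof of Theorem 5.** We treat two kinds of optima separately.

*Optima other than $\pm x^*$.* Assume the conclusion of Lemma 6. Since $T<2^{\ell-1}$, Lemma 7 gives $d_{\ell-1}([T])<r$. By (5) and the replay property, there is a set $J\subset B_\ell$ of size $3r$ such that the whole run equals the run on $A_JW$ from the start state.

For fixed $J$ and $\sigma$, the at most $KT$ probes of the latter run are independent of the $a_i$ with $i\in J$. An optimum is orthogonal to all these $a_i$. By (4) and a union bound over $J$, an optimum other than $\pm x^*$ is probed with probability at most
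$$o(1)+2^mKT\,n^{-3r}\le o(1)+2^{8r}n^{-3r}=o(1).$$

*The optima $\pm x^*$.* Condition on $\alpha_1,\dots,\alpha_N$ instead. The run depends on $\sigma$ only through the $N$ numbers $\langle\alpha_i,\sigma\rangle$. By (2), at most $(2n^2)^N\le n^{3N}\le2^{n/2}$ different runs are possible. Together they have at most $KT\,2^{n/2}$ probes, and each probe equals $\pm x^*$ for at most one $\sigma$. The probability of probing $\pm x^*$ is therefore at most $2^{2r+n/2}/2^{n-2}=o(1)$.

As explained in Section 3.2, this proves the theorem. ∎

**Proof of Theorem 1(a).** Put $y=\sqrt{n/(k\log n)}/108$. The bound is trivial for $y\le5$, so let $y>5$. In particular, $k\le n/\log n$.

By Lemma 3(a), Theorem 5 applies with $K=k+1$ and $s=(k+1)n+1\le3kn$. Then $r\le3\sqrt{kn/\log n}$, and hence $\ell\ge\lfloor y\rfloor$. On some $f\in F'$, the first $2^{\ell-3}$ queries miss all optima with probability at least $1/2$. The expected number of queries is at least $2^{\ell-4}\ge2^{y-5}$. ∎

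Theorem 5 also covers algorithms with auxiliary data, such as adaptive parameters or a probabilistic model of finite precision. The bound stays superpolynomial if $o(n^2/\log^3n)$ arbitrary bits are stored next to a population of size $o(n/\log^3n)$.

## 4. Black-box algorithms with almost linear memory

Let $e_i\in S$ have its only entry $+1$ in position $i$. For Partition, query and store $e_1,\dots,e_n$. If some $w_i$ is at least half of the total weight, then $e_i$ is optimal. Otherwise $f(e_i)=w_i$ for all $i$, and the next query can be an optimum. This proves the first bound of Theorem 1(b).

For Max-Cut, storing all weights would take a population of quadratic size. We avoid this by a method that works for every linear objective. For a known map $\varphi:S\to\{0,1\}^D$, let $F_\varphi$ consist of the functions $f(x)=\langle c,\varphi(x)\rangle$ with $c\in\mathbb R^D$.

**Theorem 8.** *Let $n\le D\le n^{O(1)}$. Then $F_\varphi$ is optimized by a deterministic algorithm without step counter that has memory size $O(D\log D/n)$ and makes $O(D^3\log^2D/n)$ queries.*

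Max-Cut has $D=\Theta(n^2)$, so this completes Theorem 1(b).

We may assume that one coordinate of $\varphi$ is constantly one. Write $g(x)=\max f-f(x)$ for the gap of $x$, and $g(Y)=\max_{x\in Y}g(x)$.

For each nonempty $Y\subseteq S$, fix points $b_1,\dots,b_p\in Y$, with $p\le D$, whose images form a basis of $\operatorname{span}\varphi(Y)$ of maximum volume. This is a barycentric spanner [1]. By Cramer's rule and the constant coordinate, every $x\in Y$ has a representation
$$\varphi(x)=\sum_i\lambda_i\varphi(b_i),\qquad|\lambda_i|\le1,\qquad\sum_i\lambda_i=1.\tag{7}$$

Storing a spanner could take $Dn$ bits, so we store only its sum
$$y(Y)=\sum_i\varphi(b_i)\in\{0,\dots,D\}^D.$$
From a vector $y$ we recover the set $S(y)$ of all $x\in S$ for which $y-\varphi(x)$ lies in the convex cone generated by $\varphi(S)$.

**Lemma 9.** *We have $Y\subseteq S(y(Y))$, and $g(S(y(Y)))\le D\,g(Y)$ for every $f\in F_\varphi$.*

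**Proof.** For $x\in Y$, (7) gives $y(Y)-\varphi(x)=\sum_i(1-\lambda_i)\varphi(b_i)$, which lies in the cone.

Because of the constant coordinate, $g(x)=\langle c',\varphi(x)\rangle$ for some vector $c'$. This linear form is nonnegative on the cone. Hence $x\in S(y(Y))$ implies $g(x)\le\langle c',y(Y)\rangle=\sum_ig(b_i)\le D\,g(Y)$. ∎

The number of rounds is bounded by a lemma attributed to Goemans [17]. We include a short proof.

**Lemma 10.** *Let $\Delta_1,\dots,\Delta_q>0$ each be a difference of two values of $f\in F_\varphi$, with $\Delta_{i+1}\le\Delta_i/2$. Then $q=O(D\log D)$.*

**Proof.** Write $\Delta_i=\langle c,u_i\rangle$ with $u_i\in\{-1,0,1\}^D$. The subset sums of the $\Delta_i$ are distinct, so those of the $u_i$ are distinct too. Thus $2^q\le(2q+1)^D$. ∎

**Proof of Theorem 8.** We describe a deterministic stationary $(3,O(D\log D))$-graph that works in rounds. At the start of a round, the state holds a vector $y$ such that $Y=S(y)$ contains an optimum. Initially $y=y(S)$. The spanner $b_1,\dots,b_p$ of $Y$ is determined by $y$, so its members can be named by their indices. Put $\varepsilon=1/(8D^2)$.

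1. Scan the spanner for a best member $b^+$ and a worst member $b^-$. Let $R=f(b^+)-f(b^-)$, so that $R\le g(Y)$. If $R=0$, then $f$ is constant on $Y$ by (7), and an optimum has been probed.
2. For each $i$, probe $b^+$, $b^-$, and $b_i$. Record $(f(b_i)-f(b^-))/R$, rounded to a multiple $\beta_i$ of $\varepsilon$. This takes $O(D\log D)$ bits in total.
3. For $x\in Y$, put $e(x)=\sum_i\lambda_i\beta_i$ with the coefficients from (7). Let $Y'=\{x\in Y:e(x)\ge\max_Ye-2D\varepsilon\}$, and replace $y$ by $y(Y')$.

The estimate $e(x)$ differs from $(f(x)-f(b^-))/R$ by at most $D\varepsilon$. Hence $Y'$ contains an optimum, and $g(Y')\le4D\varepsilon R$. By Lemma 9, the set of the next round contains an optimum and has gap at most $4D^2\varepsilon R\le g(Y)/2$.

By Lemma 10 there are $O(D\log D)$ rounds, each with $O(D)$ levels. Lemma 3(b) gives the stated bounds. ∎

## 5. Ramsey arguments vs. Yao's minimax principle

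The weights in Section 3 come from iterating Gallai's theorem and are enormous. In addition, the hard distribution depends on the algorithm. For Max-Cut, removing either feature would show that NP does not have branching programs of polynomial size, a long-standing open problem.

**Theorem 11.** *Suppose that $\mathrm{NP}\subseteq\mathrm{L/poly}$. Then there is a constant $k$ such that the following holds for large $n$.*

*(a) Max-Cut with weights of polynomially many bits has polynomial black-box complexity with memory size $k$.*

*(b) For every distribution on a finite subclass of $\mathrm{MaxCut}_n$, some deterministic algorithm with memory size $k$ needs $n^{O(1)}$ queries on average. The polynomial does not depend on the distribution.*

**Proof.** By induction on the number of quantifiers, the assumption puts the whole polynomial hierarchy PH into L/poly. Consider a table of polynomial length in which each bit is determined by the state and the values at $O(1)$ probes. Suppose that the bits of a search point are PH predicates of this table. By following branching programs, a deterministic stationary $(O(1),O(n))$-graph computes that point within polynomially many levels. By Lemma 3(b), this needs only constant memory size.

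(a) Let $e_{ij}\in S$ have entries $+1$ exactly in positions $i$ and $j$. Then $2c_{ij}=f(e_i)+f(e_j)-f(e_{ij})$. Use the table of all weights and compute the lexicographically first optimum.

(b) We use the notation of Section 4 and replace the weights by short random fingerprints. Put $H=D\cdot D!$.

Let $Y\subseteq S$ contain an optimum. Take the lexicographically first subset of $Y$ whose images form a basis of $\operatorname{span}\varphi(Y)$. Let $b^+$ and $b^-$ be its best and worst members, and $R=f(b^+)-f(b^-)$. The coefficients of any point of $\varphi(Y)$ in this basis sum to one and have absolute value at most $D!$. Hence $g(b^+)\le HR$.

Between rounds the state holds only $b^+$, $b^-$, and the round number. We begin with $Y=S$. If $R=0$, then $b^+$ is optimal. Otherwise put
$$h(x)=\frac{f(x)-f(b^+)}{100HR},$$
so that every optimum has $0\le h\le1/100$.

Let $\theta_0=1$, and let $\theta_1,\dots,\theta_n$ be independent and uniform in $[0,1]$. These numbers are drawn in advance, separately for each round, and are built into the graph. The table contains $b^+$ and polynomially many bits of each number $\theta_lc_{ij}/(100HR)\bmod1$. Each of its bits is available from five probes. From the table, $\theta_lh(x)\bmod1$ can be computed in polynomial time with error at most $\eta=1/(800H)$.

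Call $x$ *near* if the computed number is within $1/50$ of an integer for all $l\ge1$. Every optimum is near. If $|h(x)|\ge1/4$, then $\theta_lh(x)$ is within $1/40$ of an integer with probability at most
$$\frac{|h(x)|+1}{20|h(x)|}\le\frac14.$$
So, except with probability $2^n4^{-n}=2^{-n}$, all near points have $|h(x)|<1/4$. For these points, the entries with $l=0$ estimate $h(x)$ itself up to $\eta$.

Let the new set $Y$ consist of the near points whose estimate is within $2\eta$ of the largest estimate of a near point. It contains an optimum, and $g(Y)\le400\eta HR=R/2$. The members of its first basis are PH functions of the table. Compute and probe them one at a time, keeping the best and the worst. The new value of $R$ is at most half the old one.

By Lemma 10, an optimum is probed within $O(D\log D)$ rounds, except with probability $O(2^{-n}D\log D)$. After that many rounds, the graph enumerates $S$. The expected number of levels is thus polynomial for every $f$. For a given distribution on instances, averaging fixes all $\theta_l$, and Lemma 3(b) yields the deterministic algorithm. ∎

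Part (b) also shows the role of fresh randomness in Algorithm 1. Extending Theorem 1(a) to arbitrary mixtures of deterministic algorithms, which amount to a free seed of unbounded length, would again imply $\mathrm{NP}\not\subseteq\mathrm{L/poly}$. A different mismatch between memory restrictions and Yao's principle, which arises without a step counter, is discussed in [5].

## 6. Conclusions

For Partition and Max-Cut with arbitrary weights, polynomial black-box complexity begins at memory size $n^{1+o(1)}$. With memory size $n^{1-\varepsilon}$, for fixed $\varepsilon>0$, the complexity is $2^{n^{\Omega(1)}}$. Thus bounding the population alone restores the hardness of these problems, with no assumption on variation, selection, or computing time.

Two questions remain open. The thresholds are located only up to factors $O(\log^3n)$ and $O(\log^4n)$, respectively. We also do not know whether constant memory size forces $2^{\Omega(n)}$ queries.
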